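# Widening the Ramps: A Short Proof that Denoisers Reduce Predictor Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Xie, Ma, and Liang (2021) that a two-layer ReLU network can represent a discrete-valued target with much smaller weights when a denoiser rounds its output. The original proof builds a spline by case analysis and uses a function-space characterization of the network norm. We give a short proof from the definitions. We write the target as a sum of ramps, one per jump and output coordinate, and widen each ramp that passes over no other valid value. A wider ramp is cheaper, and it rounds to the same outputs because its center has not moved. This proves the full theorem, in every output dimension and for every tie-breaking rule, with the explicit constant $1/2$.

## 1 Introduction

We consider regression problems in which only finitely many outputs are valid. A predictor that fits such a target exactly must be flat wherever the target is constant and steep in between. Each change of slope costs weight norm. If a *denoiser* first moves the prediction to the nearest valid output, the predictor only needs to come close.

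Xie et al. (2021) use this observation to explain *composed fine-tuning*, which trains a predictor through a frozen denoiser. Their main theorem bounds from below the factor by which composition reduces the norm of a two-layer ReLU network $\mathbb R\to\mathbb R^k$. Their proof, the only one we know of, runs a spline along the boundaries of the denoiser's rounding cells. The shape of the spline on an interval depends on the jumps at both of its ends, so the construction and the norm estimate each split into several cases.

In this paper, we show that the jumps can be treated one at a time. Our predictor takes the exact target value at the midpoint of every input interval, so neighboring jumps do not interact. It is given by one formula that is already a ReLU network, and its cost can be read off term by term. Section 3 states the theorem and the formula. Appendix A contains the complete proof, which relies on no outside result.

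## 2 Setup

We work in the setting of Xie et al. (2021). The valid set $\mathcal V=\{y_1,\dots,y_N\}$ consists of $N\ge2$ points of $\mathbb R^k$. The input space $\mathcal X$ is the union of closed intervals $X_1,\dots,X_N\subset\mathbb R$, listed from left to right. Consecutive intervals are separated by a gap of length $\delta>0$, and the shortest interval has length $\Delta_x>0$. The target $f^\star$ equals $y_i$ on $X_i$. The denoiser $\Pi:\mathbb R^k\to\mathcal V$ is any map that returns a nearest valid point in Euclidean distance.

**Networks and their norm.** A two-layer ReLU network of finite width $h$ and its cost are
$$
f_\theta(x)=c+\sum_{l=1}^h a_l\,[w_lx+b_l]_+,
\qquad
C(\theta)=\frac12\sum_{l=1}^h\big(w_l^2+\|a_l\|_2^2\big),
$$
where $c,a_l\in\mathbb R^k$ and $w_l,b_l\in\mathbb R$. The norm of a function is $\|f\|=\inf\{C(\theta):f_\theta=f\}$, with the infimum taken over all widths.

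**Standard and base predictors.** The two quantities to be compared are
$$
\|f_{\rm std}\|=\inf\{\|f\|: f=f^\star\text{ on }\mathcal X\},
\qquad
\|f_{\rm base}\|=\inf\{\|f\|:\Pi\circ f=f^\star\text{ on }\mathcal X\}.
$$
We do not need these infima to be attained. The first is positive by Lemma 1. If the second is zero, we read their ratio as $+\infty$.

**Adjacent pairs.** For $1\le i\le N-1$, let $d_i=y_{i+1}-y_i$ be the $i$-th jump, with coordinates $d_{i,j}$. Let $\mathcal V_j=\{y_{1,j},\dots,y_{N,j}\}$ be the set of valid values of coordinate $j$. The pair $(i,i+1)$ is *adjacent* in coordinate $j$ if no element of $\mathcal V_j$ lies strictly between $y_{i,j}$ and $y_{i+1,j}$. We write $i\in I_j$ in that case and $i\in J_j$ otherwise. Finally, let $L_j=\min_i|d_{i,j}|$ and $U_j=\max_i|d_{i,j}|$.

## 3 Wider ramps reduce model complexity

We first describe the idea for one jump (Section 3.1), and then apply it to all the jumps of the target (Section 3.2).

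### 3.1 Motivating example

The *ramp*
$$
\rho(t)=\left[t+\tfrac12\right]_+-\left[t-\tfrac12\right]_+
$$
is $0$ for $t\le-\frac12$, is $1$ for $t\ge\frac12$, and is linear in between. Its stretched version $\rho(x/s)$ has width $s$ and can be built from two hidden units at cost $2/s$.

Suppose that the target jumps from $0$ to $1$ across the gap $(-\delta/2,\delta/2)$. A ramp that fits the target exactly must stay inside the gap, so it costs at least $2/\delta$. But for every width $s$, the ramp $\rho(x/s)$ is below $\frac12$ when $x<0$ and above $\frac12$ when $x>0$. If no valid value lies between $0$ and $1$, the denoiser therefore gives the right answer at any width. To leave room for the other jumps, we extend the ramp by only $\Delta_x/2$ on each side. Its cost becomes $2/(\delta+\Delta_x)$.

### 3.2 Analysis for 2-layer ReLU networks

The following is Theorem 1 of Xie et al. (2021), with an explicit constant in place of their $\Omega(\cdot)$.

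**Theorem 1.** *In the setting of Section 2,*
$$
\frac{\|f_{\rm std}\|}{\|f_{\rm base}\|}
\;\ge\;
\frac{(N-1)\max_jL_j}{\sum_{j=1}^kU_j\left(|J_j|+\delta\frac{|I_j|}{\delta+\Delta_x}\right)}
\;\ge\;
\frac12\cdot\frac{N\max_jL_j}{\sum_{j=1}^kU_j\left(|J_j|+\delta\frac{|I_j|}{\Delta_x}\right)}.
$$

The proof in Appendix A uses the following base predictor $\hat f$. Let $m_i$ be the center of the gap between $X_i$ and $X_{i+1}$, and set
$$
\hat f_j(x)=y_{1,j}+\sum_{i=1}^{N-1}d_{i,j}\,\rho\!\left(\frac{x-m_i}{s_{i,j}}\right),
\qquad
s_{i,j}=\begin{cases}\delta,& i\in J_j,\\ \delta+\Delta_x,& i\in I_j.\end{cases}
\tag{1}
$$
The two terms in the denominator of the theorem come from the narrow ramps and the wide ramps, respectively.

## 4 Related work and discussion

**The original proof.** The theorem, the notion of adjacency, and the plan of comparing a lower bound with an explicit construction are due to Xie et al. (2021). We also keep two of their ideas: crossing the rounding threshold at the center of a gap, and passing from coordinatewise rounding to Euclidean projection by summing squares.

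The main difference is the construction. They place $2N$ knots according to whether the target continues or reverses direction, adjust the knots by three adjacency rules, and perturb some of them by a small $\epsilon$. They then estimate slopes separately for non-adjacent pairs, adjacent pairs, local maxima, and the two ends. Formula (1) replaces all of these steps. It also needs no convention about ties, since on $\mathcal X$ the nearest valid point to $\hat f(x)$ is unique.

**Norms of ReLU networks.** Balancing the input and output weights of a unit is a standard device (Neyshabur et al., 2014). Savarese et al. (2019) characterize the norm of scalar univariate networks and show that linear splines are optimal interpolants. The original proof invokes both results. Our Lemma 1 needs only the elementary part of their reasoning, that slope changes must be paid for by weights, and we prove this directly.

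**Minimum-norm interpolation.** For networks with an unpenalized skip connection, Zeno et al. (2023) show that a staircase of narrow ramps is the minimum-norm denoiser of well-separated scalar data. In the same type of architecture, Nakhleh et al. (2024) show that linear interpolation is optimal for vector-valued outputs. These results concern exact fitting and are close to Lemma 1, for which we claim no novelty. Our contribution is the construction (1) and the resulting proof of the upper bound.

## 5 Conclusion

The saving from composition can be accounted for one jump at a time. An exact predictor must complete each jump within a gap of length $\delta$. With a denoiser, an adjacent jump can be spread over length $\delta+\Delta_x$. Adding up the costs of the jumps gives the theorem of Xie, Ma, and Liang.

## A Proof of Theorem 1

Let $z_i$ denote the midpoint of $X_i$.

### A.1 Lower bound on $\|f_{\rm std}\|$

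**Lemma 1.** $\displaystyle\|f_{\rm std}\|\ge\frac2\delta\sum_{i=1}^{N-1}\|d_i\|_2$.

*Proof.* Suppose that $f_\theta=f^\star$ on $\mathcal X$. Unit $l$ changes slope at most once, by the vector $|w_l|a_l$. So $f_\theta'$ is a step function whose total variation is at most $\sum_l|w_l|\,\|a_l\|_2\le C(\theta)$.

The derivative $f_\theta'$ vanishes near every $z_i$. Its integral over the $i$-th gap is $d_i$, so it has norm at least $\|d_i\|_2/\delta$ somewhere in that gap. In going from $0$ to this value and back to $0$, it varies by at least $2\|d_i\|_2/\delta$ between $z_i$ and $z_{i+1}$. Summing over $i$ proves the lemma. $\square$

### A.2 Upper bound on $\|f_{\rm base}\|$

**Lemma 2.** *The function $\hat f$ in (1) satisfies $\|\hat f\|\le2\sum_{i,j}|d_{i,j}|/s_{i,j}$, and $\Pi\circ\hat f=f^\star$ on $\mathcal X$.*

*Proof.* **Cost.** Replacing $(a,w,b)$ by $(a/\lambda,\lambda w,\lambda b)$ with $\lambda>0$ does not change the function that a unit computes. When $a$ and $w$ are nonzero, we can choose $\lambda$ to give them equal norms, and the unit then costs $|w|\,\|a\|_2$. Each nonzero ramp in (1) consists of two units with $w=1/s_{i,j}$ and $a=\pm d_{i,j}e_j$, where $e_j$ is the $j$-th basis vector. It therefore costs $2|d_{i,j}|/s_{i,j}$. The bias $y_1$ is free.

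**Rounding.** The $i$-th ramp extends at most $\Delta_x/2$ beyond each end of its gap, so it equals $0$ for $x\le z_i$ and $1$ for $x\ge z_{i+1}$. Hence (1) telescopes. We get $\hat f(x)=y_1$ for $x\le z_1$ and $\hat f(x)=y_N$ for $x\ge z_N$, which are the correct values on those parts of $\mathcal X$. For $x\in\mathcal X\cap[z_i,z_{i+1}]$, we get
$$
\hat f_j(x)=(1-t)\,y_{i,j}+t\,y_{i+1,j},
\qquad
t=\rho\!\left(\frac{x-m_i}{s_{i,j}}\right)\in[0,1].
$$

- If $i\in J_j$, then $t=0$ on $X_i$ and $t=1$ on $X_{i+1}$.
- If $i\in I_j$, then $t<\frac12$ on $X_i$ and $t>\frac12$ on $X_{i+1}$, and no element of $\mathcal V_j$ lies strictly between $y_{i,j}$ and $y_{i+1,j}$.

In both cases, $f_j^\star(x)$ is the unique element of $\mathcal V_j$ nearest to $\hat f_j(x)$. So every $v\in\mathcal V$ satisfies
$$
|\hat f_j(x)-f_j^\star(x)|\le|\hat f_j(x)-v_j|\qquad\text{for all }j,
$$
with strict inequality whenever $v_j\ne f^\star_j(x)$. Squaring and summing over $j$ shows that $f^\star(x)$ is the unique valid point nearest to $\hat f(x)$. $\square$

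### A.3 Combining the bounds

Since $\|d_i\|_2\ge\max_jL_j$ and $|d_{i,j}|\le U_j$, the two lemmas give
$$
\|f_{\rm std}\|\ge\frac2\delta\,(N-1)\max_jL_j,
\qquad
\|f_{\rm base}\|\le\frac2\delta\sum_{j=1}^kU_j\left(|J_j|+\delta\frac{|I_j|}{\delta+\Delta_x}\right).
$$
Dividing proves the first inequality of Theorem 1. The second follows from $N-1\ge N/2$ and $\delta+\Delta_x\ge\Delta_x$. $\square$
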